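# Near-Smallest Subsets for Contrastive Self-supervised Learning: A Logarithmic Overhead Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Joshi and Mirzasoleiman (2023) bounded the downstream error of contrastive learning on a subset by the errors that the subset makes in alignment and in the class centers. Their theorem does not say how many examples make these errors small. We prove a guarantee relative to the best subset. Suppose that some $s$ examples per class preserve alignment and centers up to a small constant relative error and an additive error $\nu^*$. We select, in deterministic polynomial time, $O(s\log(2/\beta))$ weighted examples per class with additive error $O(\nu^*)+\beta$. This holds simultaneously for all normalized Lipschitz encoders. The size does not otherwise depend on the number of examples or views, or on any dimension. Consequently, with $r$ examples per class, the additive selection error in the downstream bound is of order $\nu^*+e^{-\Omega(r/s)}$. The logarithmic overhead is necessary unless P = NP. A two-sided version also preserves the InfoNCE loss, without using labels.

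## 1. Introduction

Contrastive learning is expensive, and much of its training data is redundant. How small can the training set be made without losing the guarantee on downstream error?

Joshi and Mirzasoleiman (2023) identified two properties of a good subset: training on it should align the augmented views of all examples, and it should preserve the class centers. Their Theorem 4.2 adds an alignment error $\nu_R$ to the full-data bound of Huang et al. (2023). It also tightens the required divergence by terms in $\nu_R$ and a center error $\nu_\mu$. Their method, SAS, optimizes a surrogate for these errors. Neither error is shown to be small, or comparable to that of the best subset.

Such a comparison is difficult for two reasons. The encoder is chosen after the subset, so the guarantee must hold for all encoders at once. Moreover, alignment depends on which views occur *together*, so matching the distribution of single views is not enough.

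In this work, we obtain the following results.

- **A guarantee against every subset** (Theorem 4.4). With $O(s\log(2/\beta))$ examples per class, the additive error is at most a constant times the best achievable with $s$ examples, plus $\beta$.
- **A guarantee for the training loss** (Theorem 4.6). With the two-sided version of our algorithm, every InfoNCE minimizer on the subset nearly minimizes the full-data loss.
- **Optimality and a separation** (Propositions 4.7 and 5.1). The dependence on $\beta$ cannot be improved in polynomial time unless P = NP. On some datasets, a bounded number of our examples suffices, while SAS and random selection can fail with a constant fraction of the data.

The main tool is a sparsification lemma for the alignment loss. Its size bound depends on how much augmentations overlap, and not on the number of views.

## 2. Related Work

**Theory of contrastive learning.** We use the alignment, divergence and concentration framework of Huang et al. (2023), which Waida et al. (2023) refine for kernels. HaoChen et al. (2021) study contrastive learning through the augmentation graph. A separation condition that is linear in the concentration parameters, as ours is, appears in Jiao et al. (2026). These works do not select subsets.

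**Data selection.** The closest work is Joshi and Mirzasoleiman (2023). Joshi et al. (2024) select image–caption pairs that preserve a cross-covariance, with theory for linear encoders. Zhang et al. (2025) analyze the removal of difficult examples. Inane et al. (2026) bound the effect of selection on Langevin training and reduce that bound by local search. We know of no earlier guarantee for contrastive learning relative to the best subset.

**Sparse approximation.** Our relaxation adapts the facility-location program used for $k$-median by Lin and Vitter (1992). Bhaskara et al. (2015) approximate an $s$-sparse mixture to $\ell_1$ error $\beta$ with $O(s/\beta^3)$ components. They also derive a logarithmic lower bound from set cover, as we do for alignment.

Our rounding builds on the barrier method of Batson et al. (2012), the adaptive sampling of Lee and Sun (2015), and the hyperbolic cosine potential of Spencer (1977). General matrix sparsifiers have size proportional to the dimension (de Carli Silva et al., 2016) or the stable rank (Cohen et al., 2016). Here both can be of the order of the number of views. The instance-dependent bounds of Basu et al. (2025) carry logarithms of the dimension and of the number of summands.

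## 3. Problem Formulation

Let $V=V_1\cup\dots\cup V_K$ index $n$ examples in $K\ge2$ latent classes, and let $p_k=|V_k|/n$. Example $i$ has a point $x_i$ and a distribution $A_i$ of augmented views whose support contains $x_i$. The views lie in a finite Euclidean set $\mathcal X$, and the $A_i$ are the input to the selection algorithm.

Let $\mathcal F$ consist of all $L$-Lipschitz encoders on $\mathcal X$ with $\|f(x)\|=1$, of any output dimension. For a distribution $A$, write $Af=\mathbb E_{x\sim A}f(x)$ and
$$a(f;A)=\mathbb E_{x,y\sim A}\|f(x)-f(y)\|^2=2-2\|Af\|^2 .$$

A *weighted subset* of $U\subseteq V$ is a probability vector $w$ on $U$. Its size is the size of its support. With $\ell(t)=\log(1+e^t)$, define
$$M_w=\sum_iw_iA_i,\qquad \mathcal L_{align}(f;w)=\sum_iw_i\,a(f;A_i),$$
$$\mathcal L_{cl}(f;w)=\mathbb E_{i\sim w}\,\mathbb E_{x,y\sim A_i}\,\mathbb E_{x^-\sim M_w}\,\ell\big(\langle f(x),f(x^-)-f(y)\rangle\big).$$
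The last expression is the InfoNCE loss. A set written in place of $w$ means uniform weights.

The class centers are $\mu_k=M_{V_k}f$. The downstream error $\xi(f)$ is the fraction of $V$ misclassified by assigning $x_i$ to the center nearest $f(x_i)$, with a fixed rule for ties.

For Theorem 4.4(b), we keep the two assumptions of the earlier work.

1. **Concentration.** Each class has a core $V_k^0$ with $|V_k^0|\ge\sigma|V_k|$. Any two examples in a core have views within distance $\delta$.
2. **Regular augmentations.** If two views of example $i$ have representations more than $\epsilon$ apart, then $a(f;A_i)\ge\eta^{-2}$.

The second is Theorem 2 of Huang et al. (2023), applied to one example. It holds with $\eta=1/(\epsilon\sqrt p)$ if every view in the support of $A_i$ has probability at least $p$.

Let $W$ be the optimal transport distance for the metric $c(x,y)=\min\{L\|x-y\|,2\}$. Coupling gives, for all $f\in\mathcal F$,
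$$\|Af-Bf\|\le W(A,B),\qquad |a(f;A)-a(f;B)|\le4W(A,B).\tag{1}$$
These inequalities also bound the error of discretizing a continuous augmentation.

Our goal is a weighted subset that preserves alignment and centers and is nearly as small as any that does.

## 4. Near-Smallest Subsets for Contrastive Learning

Let $R_\epsilon$ be the fraction of examples with two representations more than $\epsilon$ apart. Under a divergence condition, Joshi and Mirzasoleiman bound the downstream error by $(1-\sigma)+R_\epsilon+\nu_R$. With $d_{ij}=\mathbb E_{x\sim A_i,y\sim A_j}\|x-y\|$, their estimates for $S_k\subseteq V_k$ are
$$\nu_R^k\le\frac{2L\eta}{|V_k|}\sum_{i\in V_k\setminus S_k}\min_{j\in S_k}d_{ij},\qquad \nu_\mu^k\le L\,\mathbb E_{i\in V_k,j\in S_k}d_{ij}.$$

Since $2d_{ij}\ge d_{ii}$, the first estimate is never better than the Lipschitz bound for an untrained encoder on the discarded examples. By the triangle inequality, the second is at least $\frac L2\mathbb E_{i,j\in V_k}d_{ij}$, even if nothing is discarded. We therefore work with the errors themselves.

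### 4.1 Subsets that Summarize a Class

Fix $U\subseteq V$ and put $M=M_U$. The *spread* of $f$ on $U$ is
$$\operatorname{sp}(f)=\min_b\mathbb E_{x\sim M}\|f(x)-b\|\le1.$$

**Definition 4.1 (Summary).** A weighted subset $w$ is a *$(\gamma,\nu)$-summary* of $U$ if every $f\in\mathcal F$ satisfies
$$\|M_wf-Mf\|\le\gamma\operatorname{sp}(f)+\nu,\tag{2}$$
$$\mathcal L_{align}(f;w)\ge(1-\gamma)\mathcal L_{align}(f;U)-\nu.\tag{3}$$
It is *two-sided* if also
$$\mathcal L_{align}(f;w)\le(1+\gamma)\mathcal L_{align}(f;U)+\nu.\tag{4}$$

For $\gamma=0$, conditions (2) and (3) express the two properties sought by SAS. A constant relative error $\gamma$ changes the downstream bound only by constant factors. Only the additive error $\nu$ must be made small.

### 4.2 Relaxing the Choice of Subset

We transport the views of each example towards $M$, and charge the example for the largest share of any view that it supplies. The variables are a probability vector $w$, charges $z_i\ge0$, and plans $\pi_i(x,y)\ge0$. Put $P_i(y)=\sum_x\pi_i(x,y)$. We minimize $\nu$ subject to
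$$
\begin{gathered}
\sum_y\pi_i(x,y)=w_iA_i(x),\qquad \sum_{i,x,y}\pi_i(x,y)c(x,y)\le2\nu,\\
\Big|\sum_iP_i-M\Big|\le2\gamma M,\qquad P_i\le z_iM,\qquad \sum_iz_i\le2s,\\
\text{(3) holds for all } f\in\mathcal F .
\end{gathered}\tag{5}
$$
Inequalities between measures are pointwise. The two-sided version also imposes (4).

The alignment loss is affine in the Gram matrix $G$ of the encoder. These matrices are exactly those with
$$G\succeq0,\qquad G_{xx}=1,\qquad 2-2G_{xy}\le L^2\|x-y\|^2.$$
Thus (5) minimizes, over a polytope, a convex function that can be evaluated by semidefinite programming. The ellipsoid method solves it to any additive accuracy in polynomial time (Grötschel et al., 1988).

**Lemma 4.2.** Let $0\le\gamma\le1/4$. If $w$ satisfies (2), then some distribution $P$ has $|P-M|\le2\gamma M$ and $W(M_w,P)\le2\nu$. If $w$ is a $(\gamma,\nu)$-summary of size at most $s$, then (5) has value at most $\nu$. The same holds in the two-sided version.

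*Proof.* Let $g$ range over the $L$-Lipschitz functions $\mathcal X\to[-1,1]$. Kantorovich duality and the minimax theorem give
$$\min_PW(M_w,P)=\max_g\Big[(M_w-M)g-2\gamma\min_{b\in[-1,1]}\mathbb E_M|g-b|\Big].$$
Here we used $\max\{\mathbb E_Mhg:|h|\le1,\ \mathbb E_Mh=0\}=\min_b\mathbb E_M|g-b|$.

The map $\psi(t)=(t/\sqrt2,\sqrt{1-t^2/2})$ is 1-Lipschitz from $[-1,1]$ to the unit circle. Applying (2) to $\psi\circ g$ gives
$$(M_w-M)g\le\sqrt2\,(\gamma\,\mathbb E_M|g-b|+\nu)$$
for every $b\in[-1,1]$. This proves the first claim.

For the second, let $\Pi$ be an optimal coupling of $M_w$ and $P$, and set $\pi_i(x,y)=w_iA_i(x)\Pi(y\mid x)$. Then $P_i\le P\le2M$. Take $z_i=2$ on the support of $w$ and $z_i=0$ elsewhere. ∎

### 4.3 Preserving Alignment with Few Examples

A solution of (5) may use every example. The next lemma makes it sparse.

**Lemma 4.3.** Let $w$ be a positive probability vector, let $B_i$ be distributions, and put $P=\sum_iw_iB_i$. Suppose that
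$$\sum_i\max_{x:P(x)>0}\frac{w_iB_i(x)}{P(x)}\le m.$$
Let $c_i\ge0$ and $\gamma,\beta\in(0,1)$. In deterministic polynomial time, one can find weights $v_i\ge0$, at most $\lceil40m\gamma^{-2}(40+\log(1/\beta))\rceil$ of them nonzero, such that:

1. For every unit-norm map $f$,
$$\Big|\sum_i(v_i-w_i)a(f;B_i)\Big|\le4\gamma\sum_iw_ia(f;B_i)+8\beta.$$
2. $|\sum_iv_iB_i-P|\le\gamma P+P^\circ$, where $P^\circ$ is a measure of mass at most $\beta$.
3. $\sum_iv_ic_i\le4\sum_iw_ic_i$.

**Remark.** The proof, in Appendix A, splits the alignment form into a diagonal part, a part of trace at most $m$, and a cross term. Only the diagonal part costs a logarithm. One barrier controls the other two.

### 4.4 The Generalization Guarantee

> **Algorithm 1.** Input: $s,\gamma,\beta$ and the classes $V_k$. For each $U=V_k$:
>
> 1. Solve (5) to additive accuracy $\beta/200$.
> 2. For $w_i>0$, set $B_i=P_i/w_i$ and $c_i=W(A_i,B_i)$.
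> 3. Apply Lemma 4.3 with parameters $4s$, $\gamma$ and $\beta/40$ to obtain $v$.
> 4. Set $w^k=v/\sum_iv_i$.
>
> Output: $w^S=\sum_kp_kw^k$.

**Theorem 4.4.** Let $s\ge1$, $0<\gamma\le1/28$ and $0<\beta<1$. Let $\nu^*$ be the least number such that every class has a $(\gamma,\nu^*)$-summary of size at most $s$, and put
$$\nu=100\nu^*+\beta.$$
Algorithm 1 runs in deterministic polynomial time and selects $O(s\gamma^{-2}\log(2/\beta))$ examples per class, with the following guarantees.

**(a)** Each $w^k$ is a $(14\gamma,\nu)$-summary of $V_k$. If $\nu^*$ and (5) are taken in their two-sided versions, then each $w^k$ is two-sided.

**(b)** For any $f\in\mathcal F$, in particular one trained on $w^S$, put $\mu_k^S=M_{w^k}f$ and
$$R_k=\frac{\eta^2\big(\mathcal L_{align}(f;w^k)+\nu\big)}{1-14\gamma},\qquad \rho=L\delta+2\epsilon+2(1-\sigma)+2\max_kR_k.$$
If $\|\mu_k^S-\mu_l^S\|>3\rho+2\nu$ for all $k\ne l$, then
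$$\xi(f)\le(1-\sigma)+\frac{\eta^2}{1-14\gamma}\Big(\mathcal L_{align}(f;w^S)+100\nu^*+\beta\Big).$$

The proof is in Appendix B. Take $\gamma=1/28$ and a budget of $r\ge Cs$ examples per class. The term that replaces $\nu_R$ is then at most
$$2\eta^2\big(100\nu^*+e^{-cr/s}\big),$$
where $c,C>0$ are absolute constants. The benchmark $\nu^*$ is no larger than the true error of any subset with $s$ examples per class, including the SAS subset. The bound is also linear in the alignment loss, whereas the earlier analysis uses its square root.

The same proof gives explicit sizes, with no competing subset.

**Corollary 4.5.** Every $U\subseteq V$ has a two-sided $(14\gamma,\nu)$-summary of size $O(s\gamma^{-2}\log(2/\beta))$, computable in polynomial time, in each of these cases:

1. $s\ge\sum_{i\in U}\max_x A_i(x)/\sum_{j\in U}A_j(x)$, with the maximum over the support of $M$, and $\nu=\beta$.
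2. Some $s$ points have mean distance $q$ from a view drawn from $M$ to the nearest of them, and $\nu=100Lq+\beta$.

For example, if no example supplies more than a $1/D$ share of any view, then an $O(\log(2/\beta)/D)$ fraction of the class achieves additive error $\beta$.

### 4.5 Preserving the Loss without Labels

Like the earlier theorem, Theorem 4.4(b) selects within the true classes. Part (a) holds for any partition, including the partition with one part. This is enough to preserve the training objective.

**Theorem 4.6.** Partition $V$ arbitrarily. Let $w$ combine two-sided $(\gamma,\nu)$-summaries of the parts, in proportion to the sizes of the parts. For an absolute constant $C$,
$$\sup_{f\in\mathcal F}|\mathcal L_{cl}(f;w)-\mathcal L_{cl}(f;V)|\le C(\gamma+\nu).$$
Hence, in any architecture $\mathcal F_0\subseteq\mathcal F$, every minimizer of the subset loss has full-data loss within $2C(\gamma+\nu)$ of the infimum over $\mathcal F_0$.

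The proof is in Appendix C. It needs neither concentration nor divergence.

### 4.6 The Logarithm Is Necessary

**Proposition 4.7.** Fix an integer $\kappa\ge1$ and $C>0$. Let $\nu^*$ be the least error of a $(0,\nu^*)$-summary of size at most $s$. Unless P = NP, no polynomial-time algorithm always returns a $(\frac12,\,C\nu^*+4^{-\kappa-1})$-summary of size at most $\kappa s$.

Thus, for constant $\gamma$, the one-sided version of Theorem 4.4(a) has the optimal overhead up to a constant factor. The proof is in Appendix D.

## 5. Comparison with SAS and Random Subsets

At a fixed size $|S_k|=r$, the SAS objective is to minimize $\sum_{i\in V_k\setminus S_k}\sum_{j\in S_k}d_{ij}$. The next result, proved in Appendix E, compares the downstream errors themselves.

**Proposition 5.1.** For every sufficiently small $\alpha>0$, there are arbitrarily large two-class datasets with $\sigma=1$ and $\delta=0$ for which the following hold.

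1. The two-sided Algorithm 1 selects $O(\alpha^{-4}\log(1/\alpha))$ examples, and every InfoNCE minimizer in $\mathcal F$ on them has error $O(\alpha)$.
2. For $1\le r\le n/24$, every optimal SAS subset with $r$ examples per class admits an InfoNCE minimizer with error at least $1/6$.
3. With probability at least $2/3$, so does a uniformly random subset with $r$ examples per class.

## 6. Conclusion

A logarithmic overhead over the best subset suffices to preserve the downstream guarantee of contrastive learning, and efficient algorithms need this overhead to preserve alignment. Our subsets are weighted and larger than those they compete with. The constants are large, and the running time is polynomial in the number of views, so we do not claim a practical replacement for SAS. We also do not claim that the dependence on $\gamma$, or the size in the two-sided version, is optimal.

## A. Proof of Lemma 4.3

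We first sparsify one block column of a matrix sum, together with a family of scalar sums. Notation in this appendix is local.

**Lemma A.1.** Suppose that:

- $Y_i\succeq0$, $Y=\sum_iY_i\preceq I$, and $\sum_i\|Y_i\|\le m$;
- $J$ has orthonormal columns and $\operatorname{tr}(J^\top YJ)\le m$;
- $b_i$ are nonzero, nonnegative functions on a finite probability space with law $P$, with $\sum_ib_i=1$ and $\sum_i\|b_i\|_\infty\le m$.

Let $k_i\ge0$ and $\gamma,\beta\in(0,1)$, and let $r\ge20m\gamma^{-2}(40+\log(1/\beta))$ be an integer. One can find $t_i\ge0$, at most $r$ of them nonzero, such that
$$\Big\|\Big(\sum_it_iY_i-Y\Big)J\Big\|\le\gamma,\qquad \mathbb E_P\Big(\Big|\sum_it_ib_i-1\Big|-\gamma\Big)_+\le\beta,\qquad \sum_it_ik_i\le4\sum_ik_i.$$

*Proof.* Put $u_0=\gamma^2/2$, $\theta=5m/r\le u_0/80$ and $\lambda=\gamma/(2\theta)$. Start from $t=0$. After $j$ of $r$ rounds, define
$$D=\Big(\sum_it_iY_i-\frac jrY\Big)J,\quad H=D^\top D,\quad u=u_0\Big(1+\frac jr\Big),\quad d=\sum_it_ib_i-\frac jr,$$
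and the potentials
$$\Phi=\operatorname{tr}\big(H(uI-H)^{-1}\big),\qquad \Psi=e^{-\lambda^2\theta j/r}\,\mathbb E_P\cosh(\lambda d),\qquad \Xi=\frac{\sum_it_ik_i}{\sum_ik_i}.$$
Set $\Xi=0$ if all $k_i$ vanish. We maintain
$$H\prec uI,\qquad \frac\Phi m+\frac\Psi4+\frac\Xi4\le\frac14+\frac j{2r}.\tag{6}$$
This holds initially, and it implies $\Phi\le m$.

**Moving the barrier.** Begin a round by raising $u$ by $u_0/r$. At the new $u$, put
$$R=(uI-H)^{-1},\qquad h=\operatorname{tr}(HR^2),\qquad Q=J^\top YJ.$$
The potential $\Phi$ is convex in $u$, with derivative $-h$ at the new value. It has therefore fallen by at least $u_0h/r$.

We have $uR=I+HR$, and hence $u^2R^2\preceq2I+2uHR^2$. Since $Q\preceq I$ and $\operatorname{tr}Q\le m$,
$$u\operatorname{tr}(QR)\le2m,\qquad u\operatorname{tr}(QR^2)\le2m/u+2h.\tag{7}$$

**A random step.** Choose a probability vector $q$ with
$$5mq_i\ge\|Y_i\|+\|b_i\|_\infty+u\operatorname{tr}(Y_iJRJ^\top)+\operatorname{tr}(Y_iDRD^\top).$$
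This is possible because the right sides sum to at most $m+m+2m+\Phi\le5m$.

Draw $i\sim q$ and add $1/(rq_i)$ to $t_i$. The matrix $T=Y_i/(rq_i)$ has mean $Y/r$. For every outcome,
$$\|T\|\le\theta,\qquad \|T^{1/2}JR^{1/2}\|_F^2\le\theta/u,\qquad \|T^{1/2}DR^{1/2}\|_F^2\le\theta.\tag{8}$$
The increment of $D$ is $\Delta=(T-\mathbb ET)J$. Put
$$N_1=R^{1/2}(D^\top\Delta+\Delta^\top D)R^{1/2},\qquad N_2=R^{1/2}\Delta^\top\Delta R^{1/2}.$$

By (8), both $R^{1/2}D^\top TJR^{1/2}$ and $TJR^{1/2}$ have norm at most $\theta/\sqrt u\le1/80$. So do their means. Thus $\|N_1\|,\|N_2\|\le1/4$, and every outcome preserves $H\prec uI$.

The new resolvent is $R^{1/2}(I-N_1-N_2)^{-1}R^{1/2}$. Use $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$, together with $(N_1+N_2)^2\preceq2N_1^2+2N_2^2$ and $N_2^2\preceq N_2/4$. This gives
$$(I-N_1-N_2)^{-1}\preceq I+N_1+2N_2+4N_1^2.$$
Since $\Phi=\operatorname{tr}(uR-I)$, the step raises $\Phi$ by at most $u\operatorname{tr}\big(R(N_1+2N_2+4N_1^2)\big)$.

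Now $\mathbb EN_1=0$. Bounding variances by second moments and using (8),
$$\mathbb E\operatorname{tr}(RN_2)\le\mathbb E\|TJR\|_F^2\le\frac\theta r\operatorname{tr}(QR^2),$$
$$
\begin{aligned}
\mathbb E\operatorname{tr}(RN_1^2)&\le2\,\mathbb E\|RD^\top TJR^{1/2}\|_F^2+2\,\mathbb E\|RJ^\top TDR^{1/2}\|_F^2\\
&\le\frac{2\theta}u\,\mathbb E\|T^{1/2}DR\|_F^2+2\theta\,\mathbb E\|T^{1/2}JR\|_F^2\\
&\le\frac{2\theta}r\Big(\frac hu+\operatorname{tr}(QR^2)\Big).
\end{aligned}
$$
By (7), the expected change of $\Phi$ over the whole round is at most
$$-\frac{u_0h}r+\frac\theta r\Big(\frac{20m}u+28h\Big)\le\frac m{4r}.$$

**The other potentials.** The increment of $d(x)$ has mean zero, magnitude at most $\theta$, and variance at most $\theta/r$. Since $\lambda\theta\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$, the potential $\Psi$ does not increase in expectation. The expected increase of $\Xi$ is at most $1/r$.

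Some index therefore preserves (6), and we find it by trying them all. The argument uses only that the total potential stays below $1$. Since (6) keeps it below $3/4$, there is room for a numerical error of $1/(4r)$ per round.

**After the last round.** We have $\|D\|^2<2u_0=\gamma^2$, $\Xi\le4$ and $\Psi\le4$. Also $(|d|-\gamma)_+\le2\lambda^{-1}e^{-\lambda\gamma}\cosh(\lambda d)$ and $\lambda\ge8$. Hence
$$\mathbb E_P(|d|-\gamma)_+\le e^{\lambda^2\theta-\lambda\gamma}=e^{-\gamma^2r/(20m)}\le\beta.\qquad∎$$

**Proof of Lemma 4.3.** Work on the support of $P$, and put $b_i=w_iB_i/P$. Define an operator on $L^2(P)$ by
$$\mathcal Ag(x)=\sum_ib_i(x)\,B_ig.$$
It is self-adjoint, with $\langle g,\mathcal Ag\rangle=\sum_iw_i(B_ig)^2$. Thus $0\preceq\mathcal A\preceq I$. Moreover,
$$\operatorname{tr}\mathcal A=\sum_{i,x}b_i(x)B_i(x)\le m.$$

Let
$$\Lambda(g)=\sum_iw_i\operatorname{Var}_{B_i}g=\langle g,(I-\mathcal A)g\rangle,$$
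and let $\mathcal H$ be $L^2(P)/\ker(I-\mathcal A)$ with norm $\Lambda^{1/2}$. On $L^2(P)\oplus\mathcal H$, define the quadratic forms
$$Y_i(e,g)=w_i\,\mathbb E_{x\sim B_i}\big(e(x)+\mathcal Ag(x)-B_ig\big)^2.$$
These are well defined: if $\Lambda(g)=0$, then $\mathcal Ag=g=B_ig$ on the support of $B_i$.

Under the joint law $w_iB_i(x)$, the conditional mean of $B_ig$ given $x$ is $\mathcal Ag(x)$. Therefore
$$\sum_iY_i(e,g)=\|e\|_{L^2(P)}^2+\langle g,(\mathcal A-\mathcal A^2)g\rangle.$$
As an operator, this sum is $I\oplus\mathcal A|_{\mathcal H}\preceq I$. Its second block has trace at most $m$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. The first block of $Y_i$ has norm $\|b_i\|_\infty$, and the second has norm at most its trace. Hence $\sum_i\|Y_i\|\le2m$.

Apply Lemma A.1 with parameter $2m$, with $J$ the inclusion of $\mathcal H$, and with $k_i=w_ic_i$. Set $v_i=t_iw_i$. Claims 2 and 3 follow directly.

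For claim 1, take a scalar function $g$ and put $e=g-\mathcal Ag$. Then
$$Y_i(e,g)=w_i\operatorname{Var}_{B_i}g,\qquad \|e\|_{L^2(P)}^2=\langle g,(I-\mathcal A)^2g\rangle\le\Lambda(g).$$
With $Z=\sum_i(t_i-1)Y_i$,
$$\sum_i(v_i-w_i)\operatorname{Var}_{B_i}g=\Big(\sum_iv_iB_i-P\Big)(e^2)+\big\langle(2e,g),Z(0,g)\big\rangle.$$
The first term has absolute value at most $\gamma\Lambda(g)+P^\circ(e^2)$. The second has absolute value at most $\sqrt5\,\gamma\Lambda(g)$.

Sum over the coordinates $g$ of $f$. Since $\mathcal A$ is an averaging operator, $\|f(x)-\mathcal Af(x)\|^2\le4$. The terms involving $P^\circ$ therefore total at most $4\beta$. Finally, $a(f;B_i)$ is twice the sum of the coordinate variances, and $1+\sqrt5\le4$. ∎

## B. Proofs of Theorem 4.4 and Corollary 4.5

**Part (a).** Fix a class. Let $\nu_0$ be the value of the solution found in step 1, and put $\beta_0=\beta/40$. By Lemma 4.2, $\nu_0\le\nu^*+\beta/200$.

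The distribution $P=\sum_iP_i$ lies between $M/2$ and $3M/2$. Hence $P_i/P\le2z_i$, and Lemma 4.3 applies with $m=4s$. We obtain
$$\sum_iw_ic_i\le2\nu_0,\qquad \sum_iv_ic_i\le8\nu_0.$$
By claim 2, the total weight $Z=\sum_iv_i$ satisfies $|Z-1|\le\gamma+\beta_0\le1/2$.

Write $\mathcal L(v)=\sum_iv_ia(f;A_i)$. Apply (1) to both $v$ and $w$, and then claim 1:
$$|\mathcal L(v)-\mathcal L(w)|\le4\gamma\mathcal L(w)+48\nu_0+8\beta_0.$$
Since $\mathcal L(w)\le2$, normalizing gives
$$|\mathcal L(v/Z)-\mathcal L(w)|\le10\gamma\mathcal L(w)+96\nu_0+20\beta_0.$$
The vector $w$ satisfies (3) with parameters $(\gamma,\nu_0)$. Hence $v/Z$ satisfies it with parameters $(14\gamma,\,100\nu_0+20\beta_0)$. The same holds for (4) in the two-sided version.

For the center, let $b$ attain $\operatorname{sp}(f)$. We may take $\|b\|\le1$, so $g=f-b$ has $\|g\|\le2$. Compare $M_v=\sum_iv_iA_i$ successively with $\sum_iv_iB_i$, $P$ and $M$:
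$$\|M_vg-Mg\|\le8\nu_0+\Big(\tfrac32\gamma\operatorname{sp}(f)+2\beta_0\Big)+2\gamma\operatorname{sp}(f).$$
Since $\|Mg\|\le\operatorname{sp}(f)\le1$,
$$\|M_{v/Z}f-Mf\|=\frac{\|M_vg-Z\,Mg\|}Z\le9\gamma\operatorname{sp}(f)+16\nu_0+6\beta_0.$$
Finally, $100\nu_0+20\beta_0\le\nu$, which proves (a).

**Part (b).** By regularity, Markov's inequality and (a), at most a fraction $R_k$ of class $k$ has two representations more than $\epsilon$ apart. Call the remaining core examples *good*. At most a fraction $1-\sigma+R_k$ of the class is not good. The separation hypothesis forces $\rho<2/3$, so every class has a good example.

If $i$ and $j$ are good examples of one class, concentration puts the representation of every view of $j$ within $2\epsilon+L\delta$ of $f(x_i)$. All other representations are within distance $2$. Thus, for good $i\in V_k$,
$$\mathbb E_{x\sim M_{V_k}}\|f(x)-f(x_i)\|\le\rho.$$
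It follows that $\|f(x_i)-\mu_k\|\le\rho$ and that the spread on $V_k$ is at most $\rho$.

By (a) and $14\gamma\le1/2$, we have $\|\mu_k^S-\mu_k\|\le\rho/2+\nu$. Hence $\|\mu_k-\mu_l\|>2\rho$ for $k\ne l$, and every good example is classified correctly. Therefore $\xi(f)\le1-\sigma+\sum_kp_kR_k$, as claimed. ∎

**Corollary 4.5.** Part (a) used $\nu^*$ only as a bound on the value of (5). Take $w$ uniform, so that (3) and (4) hold.

In case 1, use the identity transport, which has cost zero. The charges are the summands in the hypothesis.

In case 2, partition the views into the Voronoi cells $\mathcal C$ of the $s$ points, ignoring cells of mass zero. Transport each view to an independent draw from $M$ conditioned on its cell. The resulting marginal is $M$, and the cost is at most $2Lq$. The charges $z_i=\sum_{\mathcal C}w_iA_i(\mathcal C)/M(\mathcal C)$ are feasible and sum to at most $s$. So (5) has value at most $Lq$. ∎

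## C. Proof of Theorem 4.6

Put $\omega=2\gamma+\nu$. Averaging over the parts shows that $w$ is a two-sided $(0,\omega)$-summary of $V$. By Lemma 4.2, $W(M_w,M_V)\le2\omega$.

The signed measure $\Delta=\sum_i(w_i-1/n)A_i\otimes A_i$ is symmetric and has total mass zero. Define
$$\mathcal D(H)=\int\|H(x)-H(y)\|^2\,d\Delta.$$
Then $|\mathcal D(f)|\le\omega$ for $f\in\mathcal F$. We extend this bound in three steps. Below, $C$ denotes absolute constants.

**Larger Lipschitz constants.** If $H$ has unit norm and is $jL$-Lipschitz with $j\ge1$, then $(H/j,\sqrt{1-j^{-2}})\in\mathcal F$. Hence $|\mathcal D(H)|\le j^2\omega$.

**Scalar functions.** Fix a smooth, even, $2\pi$-periodic function equal to $z^2$ on $[-1,1]$. Its Fourier series can be written as $\sum_{j\ge1}a_j(1-\cos jz)$, with $\sum_jj^2|a_j|<\infty$. For $L$-Lipschitz $h:\mathcal X\to[0,1]$, apply the first step to each $(\cos jh,\sin jh)$ and sum. This gives $|\mathcal D(h)|\le C\omega$.

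**Maps into the unit ball.** Let $H$ be $L$-Lipschitz with $\|H\|\le1$, and put $h=\sqrt{1-\|H\|^2/2}$. Then $h$ is $L/\sqrt2$-Lipschitz and $(H/\sqrt2,h)\in\mathcal F$. Hence $|\mathcal D(H)|\le C\omega$, and
$$\Big|\int\langle H(x),H(y)\rangle\,d\Delta\Big|=\Big|(M_w-M_V)\|H\|^2-\tfrac12\mathcal D(H)\Big|\le C\omega.$$
For $jL$-Lipschitz maps $F,G$ into the unit ball, apply this to $(F\pm G)/(2j)$ and subtract. By the symmetry of $\Delta$,
$$\Big|\int\langle F(x),G(y)\rangle\,d\Delta\Big|\le Cj^2\omega.\tag{9}$$

**The loss.** Fix $x^-$ and put $G=(f(x^-)-f)/2$. The Taylor series $\ell(t)=\sum_j\ell_jt^j$ has radius of convergence $\pi>2$. The integrand of the loss is therefore
$$\sum_j\ell_j2^j\big\langle f(x)^{\otimes j},G(y)^{\otimes j}\big\rangle.$$
The tensor powers map into the unit ball and are $jL$-Lipschitz. By (9), changing the law of the positive pair costs at most $C\omega\sum_j|\ell_j|2^jj^2=O(\omega)$.

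The integrand is 1-Lipschitz in $f(x^-)$. Changing the law of the negative thus costs at most $W(M_w,M_V)\le2\omega$. ∎

## D. Proof of Proposition 4.7

We use the following form of the hardness of set cover (Feige, 1998; Feige et al., 2004). For all constants $\kappa\ge1$ and $\tau>0$, given a set system covering $\Omega$ and an integer $s\ge2$, it is NP-hard to distinguish these cases:

- **Yes:** some $s$ sets partition $\Omega$.
- **No:** any $\kappa s$ sets leave at least a fraction $(1-1/s)^{\kappa s}-\tau\ge4^{-\kappa}-\tau$ of $\Omega$ uncovered.

Represent $\Omega$ and one extra view $o$ by orthonormal vectors, and take $L=2$. Every unit-norm map then lies in $\mathcal F$. Create one example with view distribution $\frac12\delta_o+\frac12\operatorname{Unif}(T)$ for each set $T$. For each $x\in\Omega$, create equally many *point examples* with distribution $\frac12\delta_o+\frac12\delta_x$. Use enough copies that point examples form at least a $1-\tau$ fraction of the class.

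In the Yes case, give each set $T$ of the partition weight $|T|/|\Omega|$. This reproduces the mean view distribution of the point examples. Since $a(f;A)$ is concave in $A$, its alignment loss is at least theirs. Hence $\nu^*\le2\tau$.

Suppose the algorithm's output leaves a fraction $\varphi$ of $\Omega$ unseen. Set $f=-1$ on these views and $f=1$ elsewhere. The alignment loss is zero on the output and at least $2(1-\tau)\varphi$ on the class. In the Yes case, the assumed guarantee gives
$$(1-\tau)\varphi\le2C\tau+4^{-\kappa-1}.$$

In the No case, $\varphi\ge4^{-\kappa}-\tau$, because each selected point example can be replaced by a set containing its point. For small $\tau$, computing $\varphi$ distinguishes the two cases. ∎

## E. Proof of Proposition 5.1

**The dataset.** Let $m\ge\alpha^{-2}$ and $n=6m$. Each class $k$ has a shared view $o_k$, a large group of $2m$ examples, and a small group of $m$ examples. Start with all $o_k$ and $x_i$ orthonormal. Translate the points of the small groups by a large distance $D$ in one new direction. With $L=2$, every unit-norm map lies in $\mathcal F$.

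An ordinary example has $A_i=(1-\alpha)\delta_{o_k}+\alpha\delta_{x_i}$. Each group also has one *wide* example, for which $\delta_{x_i}$ is replaced by the uniform distribution on the group's points. The shared views give $\sigma=1$ and $\delta=0$.

**SAS.** Up to $O(1)$, the distance $d_{ij}$ is $0$ within the large group, $\alpha D$ between the groups, and $2\alpha(1-\alpha)D$ within the small group. A subset of size $r\le m/4$ with $t$ members of the small group therefore has objective at least
$$\alpha D\,[rm+t(m-2r+2t)]-O(m^2).$$
For $t=0$, the objective is at most $\alpha Drm+O(m^2)$. For large $D$, every optimum has $t=0$.

The subset loss then ignores the points of both small groups. Take any minimizer and send all these points to one vector. It remains a minimizer and misclassifies at least $m=n/6$ examples.

**Random subsets.** The probability of selecting any wide example is at most $4r/(3m)\le1/3$. If none is selected, each class has at least $m$ unseen points, and the same argument applies.

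**Algorithm 1.** Making the wide examples ordinary changes the full-data centers and losses by $O(1/m)=O(\alpha^2)$. Relative to that modified class, weights $2/3$ and $1/3$ on the original wide examples reproduce the center exactly and the alignment loss to within $2\alpha^2$. So the two-sided benchmark for $s=2$ is $O(\alpha^2)$.

Take $\gamma=\beta=\alpha^2$. By Theorems 4.4(a) and 4.6, every subset minimizer $f$ has full-data loss within $O(\alpha^2)$ of the optimum.

Put $\zeta=\|f(o_1)+f(o_2)\|$, and $t_i=\langle f(x_i),f(o_k)\rangle$ for $i\in V_k$. Split the loss according to how many of its three views are not shared views. When exactly one is some $x_i$, replace the representation of the other class's shared view by $-f(o_k)$, at a cost of $O(\zeta)$. This gives
$$\mathcal L_{cl}(f;V)=\frac{(1-\alpha)^3}2\Big[\log2+\ell\big(\tfrac{\zeta^2}2-2\big)\Big]+\alpha(1-\alpha)^2\,\mathbb E_iG(t_i)+O(\alpha\zeta+\alpha^2),$$
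where
$$G(t)=\tfrac12\big[\log2+\ell(-2t)+\ell(1-t)+\ell(t-1)+2\ell(-1-t)\big].$$

On $[-1,1]$, we have $\ell'(t-1)\le\ell'(1-t)$, so $G'(t)\le-2\ell'(-2)<0$. Compare $f$ with the encoder that sends the two classes to antipodal points. For absolute constants $c,C>0$,
$$c\zeta^2+c\alpha\,\mathbb E_i(1-t_i)\le C(\alpha\zeta+\alpha^2).$$
Thus $\zeta=O(\alpha)$ and $\mathbb E_i(1-t_i)=O(\alpha)$.

Each $\mu_k$ is within $2\alpha$ of $f(o_k)$. For small $\alpha$, every example with $t_i\ge0.9$ is therefore classified correctly. Markov's inequality gives $\xi(f)=O(\alpha)$. ∎
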